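# A Sharp Threshold for Alternating Estimation of an Order Book Dependent Hawkes Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mucciante and Sancetta (2023) model an intensity as the product of a Hawkes term and a linear function of order book covariates. They estimate it by alternating between two different losses. We study this algorithm for exogenous one-hot covariates with a fixed number of states, when the $\ell_1$ constraint is inactive. For one exponential kernel with known decay, it converges from every start to a root-$T$ consistent estimator if the branching ratio in every state is at most $\underline c/(\underline c+c_0)$. Here $c_0$ is the true baseline and $\underline c$ is the smallest baseline allowed in estimation. As a function of $\underline c/c_0$, this bound cannot be improved. Above it, a three state Markov covariate and a large baseline make every iterate from the standard start inconsistent. Above one half, the true parameter can repel the iterates. Estimating the kernel does not remove the problem: for small $\underline c/c_0$, there are correctly specified models whose branching ratios are all near zero and are all estimated to be near one. For known decay, changing one of the two losses restores consistency at every subcritical branching ratio.

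## 1 Introduction

This paper asks when a Hawkes process with covariates is consistently estimated by the algorithm of Mucciante and Sancetta (2023), henceforth MS. The intensity is $\lambda_0=h_0g_0$, where $h_0$ describes self excitation and $g_0$ describes the order book. The algorithm fits $h$ given $g$ by least squares. It then fits $g$ given $h$ using a second loss, whose Gram matrix does not involve $h$. This makes it usable on very large datasets.

Theorem 2 of MS gives consistency of the joint least squares estimator. Their Theorem 3 shows that the second step is consistent when it is given a consistent estimator of $h_0$. Neither result covers the output of the algorithm. For that, MS rely on simulations and on an analogy with coordinate descent. We determine how far their results extend to the output.

The model is as follows. For a point process $N$ and $a>0$, let
$$Y_a(t)=\int_{(-\infty,t)}e^{-a(t-s)}dN(s).$$
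The order book is in one of $K$ observed states, $S(t)\in\{1,\dots,K\}$, and $X_k(t)=1_{\{S(t)=k\}}$. The intensity of $N$ is
$$\lambda_0=h_0g_0,\qquad h_0=c_0+Y_{a_0},\qquad g_0=X'b_0.\tag{1}$$
The branching ratio in state $k$ is $n_k=b_{0,k}/a_0$, and $n=\max_kn_k$. A stationary process exists when $n<1$.

The algorithm needs more than this. Suppose that $a_0$ is known and that the baseline is estimated in $[\underline c,\bar c]$. In terms of $n$ and $\underline c/c_0$, the exact condition that guarantees consistency is
$$n\le\frac{\underline c}{\underline c+c_0}.\tag{2}$$
Theorem 1 proves global convergence under (2). Theorem 2 gives a counterexample for every pair $(n,\underline c/c_0)$ that violates it. The right hand side of (2) is below $1/2$, and it vanishes as the lower bound $\underline c$ is relaxed to zero.

Theorem 3 shows how large the error can be when the kernel is also estimated. The true branching ratios are near zero, while every iterate puts them near one. The fitted intensity is worse, by an arbitrarily large factor, than one that ignores self excitation.

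### 1.1 Further Remarks on the Literature

It is known that an iterated estimator can fail at an unstable fixed point. Pesendorfer and Schmidt-Dengler (2010) and Kasahara and Shimotsu (2012) show this for nested pseudo likelihood. Pastorello et al. (2003) and Dominitz and Sherman (2005) obtain consistency under contraction conditions. From this literature we take the idea of studying the population version of one iteration. Our contribution is the threshold (2), the inequalities that give global convergence, and the examples.

Filimonov and Sornette (2015) show that unmodelled regime changes can produce estimated branching ratios near one. Jung and Lee (2026) and Sornette (2026) study related mechanisms. In those examples the fitted model omits a feature of the data. Here the regime is observed and the model is correct, so the apparent criticality is due to the algorithm.

Recent work on least squares and estimating equations for Hawkes processes includes Poignard and Potiron (2026) and Davis and Kresin (2026). Convergence theory for coordinate descent (Beck and Tetruashvili, 2013) requires the steps to share one objective. We know of no earlier convergence theorem or counterexample for the algorithm of MS.

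### 1.2 Outline of the Paper

Section 2 gives the conditions and Section 3 the algorithm. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2 The Model

### 2.1 Regularity Conditions

**Condition 1 (Exogeneity).** The process $S$ is stationary, ergodic and left continuous, with $p_k:=\Pr(S(0)=k)>0$ for all $k$. The process $N$ is obtained by thinning a unit rate Poisson measure on $\mathbb R\times\mathbb R_+$ that is independent of $S$.

**Condition 2 (True Model).** The intensity is (1), with $c_0,a_0>0$ and $0<n_k<1$ for all $k$. The process $N$ is the stationary solution obtained by iterating the thinning construction from the empty process.

We use two choices for the set $\mathcal H$ in which $h_0$ is estimated. In both, $\mathcal C=[\underline c,\bar c]$ with $0<\underline c<c_0<\bar c$.

**Condition 3 (Known Decay).** $\mathcal H=\{c+Y_{a_0}:c\in\mathcal C\}$.

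**Condition 4 (Estimated Kernel).** $\mathcal H$ consists of the functions $c+\sum_{l=1}^Ld_lY_{a_l}$ with $c\in\mathcal C$, $d_1=1$, $d_2,\dots,d_L\in[0,\bar d]$ and $a_1,\dots,a_L\in[\underline a,\bar a]$. Here $0<\underline a\le a_0\le\bar a$.

### 2.2 Remarks on Regularity Conditions

**Condition 1.** Events have no effect on the state. MS ask for a latent process that is independent of past arrivals. We interpret this as absence of feedback, since a persistent covariate that moves the intensity is in general correlated with past arrivals. Our proofs do not use the theorems of MS.

**Conditions 2 to 4.** The inequality $n<1$ is the stationarity bound in Condition 5 of MS. The model is correctly specified throughout. The parameters, including $K$, stay fixed as the observation window $[0,T]$ grows.

## 3 Estimation

The two losses of MS are
$$Q_T(h,g)=-\frac2T\int_0^Thg\,dN+\frac1T\int_0^T(hg)^2dt,\qquad R_T(g;h)=-\frac2T\int_0^T\frac gh\,dN+\frac1T\int_0^Tg^2dt.$$

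**Algorithm 1.** Start from a positive constant $g^{(0)}$. For $j=1,2,\dots$, carry out two steps.

- *Step H.* Minimize $Q_T(sh,g^{(j-1)})$ over $s>0$ and $h\in\mathcal H$. Let $h^{(j)}$ be any minimizing $h$, and let $c^{(j)}$ be its baseline.
- *Step G.* Minimize $R_T(X'b;h^{(j)})$ over $b\ge0$. Let $b^{(j)}$ be the minimizer and $g^{(j)}=X'b^{(j)}$.

We call this the standard start. One may instead start from a chosen $h^{(1)}$.

The free scale $s$ corresponds to the reparametrization that MS recommend. It cannot be dropped. With $s=1$, the true baseline is a repelling fixed point in every model satisfying Conditions 1 to 3 (Section A.2).

Step G has the explicit solution
$$b_k^{(j)}=\int_0^T\frac{X_k}{h^{(j)}}dN\Big/\int_0^TX_k\,dt.\tag{3}$$
The fitted intensity is $\lambda^{(j)}=h^{(j)}g^{(j)}$, and the fitted branching ratios are $n_k^{(j)}=b_k^{(j)}\sum_ld_l^{(j)}/a_l^{(j)}$. As in MS, we measure the error by
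$$\mathcal E_T(\lambda)=\frac1T\int_0^T(\lambda-\lambda_0)^2dt.$$
Under Condition 3, one iteration is a map $c^{(j+1)}=\Phi_T(c^{(j)})$. Its limit as $T\to\infty$ is denoted by $\Phi$, and $\Phi(c_0)=c_0$.

### 3.1 Choice of $B$

MS add the constraint $|b|_1\le B$ to Step G and argue that the value of $B$ matters little. We take it to be inactive. By (3) and $h\ge\underline c$, any sufficiently large fixed $B$ is inactive for all large $T$.

The regularity conditions of MS also require $|b_0|_1\le B<a_0$. The example in Theorem 2 meets this requirement. We do not impose it in Theorems 3 and 4.

## 4 Asymptotic Results

"Eventually" means almost surely for all sufficiently large $T$.

**Theorem 1.** *Suppose that Conditions 1 to 3 and (2) hold. Eventually, $(c^{(j)},b^{(j)})$ converges geometrically in $j$ to a limit $(\hat c_T,\hat b_T)$ that does not depend on the start. This limit is strongly consistent, and*
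$$|\hat c_T-c_0|+|\hat b_T-b_0|_1=O_P(T^{-1/2}).$$
*Moreover, $|\Phi'(c_0)|<1$.*

The derivative $\Phi'(c_0)$ does not depend on $\mathcal C$. Taking $\underline c$ close to $c_0$ shows that the truth is locally attracting whenever $n<1/2$. The next result shows that neither (2) nor the constant $1/2$ can be improved.

**Theorem 2.** *Fix $0<\underline\theta<1<\bar\theta$, $a_0>0$, $\eta>0$ and $n$ with $\underline\theta/(1+\underline\theta)<n<1$. There is a model satisfying Conditions 1 to 3, with $\mathcal C=[\underline\theta c_0,\bar\theta c_0]$, a three state Markov chain $S$ and $n_3=\max_kn_k=n$, for which the following hold eventually.*

1. *From the standard start, $c^{(j)}=\underline c$ for every $j\ge1$. The error $\mathcal E_T(\lambda^{(j)})$ exceeds a positive constant that depends on neither $j$ nor $T$.*
2. *Suppose also that $n>1/2$ and $\bar\theta>n/(1-n)$. Then $\Phi'(c_0)>1$, and $\Phi_T$ has a fixed point $\tilde c_T\to c_0$. If $c^{(1)}<\tilde c_T$, then $c^{(j)}=\underline c$ for all large $j$. If $c^{(1)}>\tilde c_T$, then $\limsup_j|n_3^{(j)}-1/2|\le\eta$.*
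3. *There is a fixed $B$, with $|b_0|_1\le B<a_0$, for which the constraint $|b|_1\le B$ is never active.*

Point 1 concerns every iterate, so no stopping rule helps. In fact, the algorithm appears to have converged at its second iteration. By Point 2, even a consistent starting value is lost under continued iteration, unless it equals $\tilde c_T$ exactly.

### 4.1 The Size of the Failure

We now allow the kernel to be estimated. Let $\lambda^E$ be the estimator obtained from (3) with $h=1$. It ignores self excitation, as does model E of MS.

**Theorem 3.** *Fix $L$, $\bar d$, $0<\underline a\le a_0\le\bar a$, $\bar\theta>1$ and $\eta>0$. For every sufficiently small $\underline\theta>0$, there is a model satisfying Conditions 1, 2 and 4 with the following properties. The state $S$ is a two state Markov chain, $\mathcal C=[\underline\theta c_0,\bar\theta c_0]$, and $n_1,n_2<\eta$. Eventually, every iterate from the standard start satisfies*
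$$|n_1^{(j)}-1|<\eta,\qquad|n_2^{(j)}-1|<\eta,\qquad\mathcal E_T(\lambda^{(j)})>\eta^{-1}\mathcal E_T(\lambda^E).$$

The examples in Theorems 2 and 3 use a large $c_0$. Failure is also possible at any given baseline, if one rare state is nearly critical.

**Theorem 4.** *Fix $c_0$, $a_0$, $\mathcal C$, $n_1\in(0,1)$ and $\eta>0$. There are a two state Markov chain $S$ and $n_2<1$ such that, under Conditions 1 to 3, the following hold. State 2 accounts for less than a fraction $\eta$ of both time and events. We have $\Phi'(c_0)>1$. Eventually, the standard start gives $c^{(j)}=\underline c$ for every $j\ge1$.*

### 4.2 A Consistent Modification

The two steps weight observations differently, because Step G divides the residual by $h$ and Step H does not. With one-hot covariates, (3) also minimizes
$$I_T(h,g)=\frac1T\int_0^T\frac{dN}{hg}+\frac1T\int_0^T\ln(hg)\,dt$$
over $g$. This is the contrast of Itakura and Saito (1968), or the gamma quasi likelihood of Wedderburn (1974), written for an intensity. We can therefore keep Step G and use this loss in Step H.

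**Theorem 5.** *Suppose that Conditions 1 to 3 hold. Replace Step H by minimization of $I_T(h,g^{(j-1)})$ over $h\in\mathcal H$. Then, almost surely and uniformly over starting values,*
$$\lim_{T\to\infty}\limsup_{j\to\infty}\big(|c^{(j)}-c_0|+|b^{(j)}-b_0|_1\big)=0.$$

Since $\ln(hg)=\ln h+\ln g$, the new step needs the order book only at the event times.

## 5 Conclusion

For exogenous one-hot covariates and known decay, the consistency results of MS extend to their algorithm under (2), and under no weaker condition on $n$ and $\underline c/c_0$. Beyond this threshold, persistent regimes can lead the algorithm to a wrong answer on which it appears to have converged.

The examples are worst cases, and we make no claim about the empirical estimates in MS. Our positive results do not cover an estimated kernel, endogenous covariates, or the additive encoding of several raw covariates.

# Appendix: Proofs

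We choose the unit of time so that $a_0=1$, and write $Y=Y_1$. Then $b_{0,k}=n_k$. Under Condition 3, set $\underline a=\bar a=1$. Processes inside an expectation are evaluated at time zero. The subscript in $\mathbb E_k$, $\mathrm{Var}_k$ and $\mathrm{Cov}_k$ denotes conditioning on $S(0)=k$. Put
$$y_k=\mathbb E_kY,\qquad v_k=\mathrm{Var}_kY,\qquad m_k=c_0+y_k,\qquad\bar y=\frac{c_0n}{1-n}.$$
Inequality (2) is equivalent to $\bar y\le\underline c$.

## A.1 Preliminary Lemmas

**Lemma 1.** *Under Conditions 1 and 2, the following hold. Only Point 3 needs ergodicity.*

1. *Each $Y_a$ has moments of all orders, $y_k\le\bar y$, and $v_k>0$.*
2. *Let $0\le\varphi(t)\le\bar ae^{-\underline at}$. Given the path of $S$, each cumulant of $\int_{(-\infty,0)}\varphi(-s)dN(s)$ is $c_0$ times a quantity that is free of $c_0$ and bounded uniformly in $\varphi$ and the path.*
3. *The sample averages in $Q_T$, $I_T$, $\mathcal E_T$ and (3) converge almost surely to their expectations, uniformly on compact parameter sets. So do their derivatives in $c$.*

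**Proof.** The thinning iteration (Brémaud and Massoulié, 1996) is increasing. It is dominated by the stationary Hawkes process $\bar N$ obtained on replacing every $n_k$ by $n$. This process is independent of $S$ and has mean rate $\bar y$. Its counts on bounded intervals have all moments, because its cluster sizes do. This gives the moment claims and $y_k\le\bar y$.

Given $S$, the process $N$ is a Poisson cluster process (Hawkes and Oakes, 1974). Immigrants arrive at rate $c_0n_{S(t)}$, and an event at $s$ has children at rate $n_{S(t)}e^{-(t-s)}$. The $q$th cumulant in Point 2 is therefore $c_0\int n_{S(t)}\mathbb E[W_t^q\mid S]dt$, where $W_t$ is the contribution of a cluster started at $t$. It is bounded by the same expression for $\bar N$. It is positive for $\varphi(t)=e^{-t}$, so $v_k>0$.

The pair $(S,N)$ is a factor of the product of an ergodic and a mixing system, so it is ergodic. On compact sets, the integrands in Point 3 and their Lipschitz constants in the parameters are bounded by a polynomial in $Y_{\underline a/2}$. The ergodic theorem on a finite net gives Point 3. ∎

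Our examples use chains with generator $G_0+\omega G_1$, reversible with respect to a fixed $p$ and irreducible for $\omega>0$. We call $\omega=0$ the frozen model. It is not ergodic, but its expectations are well defined.

**Lemma 2.** *The models can be coupled with a common $S(0)$ so that, as $\omega\to0$, $\sup_{a\ge\underline a}|Y^\omega_a(0)-Y_a^0(0)|\to0$ in $L_q$ for every finite $q$.*

**Proof.** Fix $u>0$. Running the chains backwards, couple them so that they agree on $[-u,0]$ with probability tending to one. Use the same Poisson measure for both.

Condition on two paths that agree on this interval. Let $\psi(t)$ be the expectation of $\int_{(-\infty,t)}e^{-(t-s)}|N^\omega-N^0|(ds)$. On $[-u,0]$, discrepancies occur at mean rate at most $n\psi(t)$. Since $\psi(-u)\le\bar y$, Gronwall's inequality gives $\psi(t)\le\bar ye^{-(1-n)(t+u)}$. The conditional mean of the supremum is therefore at most
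$$\bar y\,\underline a^{-1}e^{-\underline au}+\bar y\int_{-u}^0e^{\underline as-(1-n)(s+u)}ds.$$
This vanishes as $u\to\infty$, which gives convergence in probability. Domination by $\bar N$ gives convergence in $L_q$. ∎

## A.2 One Iteration with Known Decay

For a given positive $g$, the population version of Step H depends on
$$U_0=\mathbb E[g\lambda_0],\quad U_1=\mathbb E[Yg\lambda_0],\quad V_0=\mathbb Eg^2,\quad V_1=\mathbb E[Yg^2],\quad V_2=\mathbb E[Y^2g^2].$$
After minimizing over $s$, the step maximizes $(tU_0+U_1)/(t^2V_0+2tV_1+V_2)^{1/2}$ over baselines $t\in\mathcal C$. The derivative of this ratio has the sign of
$$D(t)=U_0(t^2V_0+2tV_1+V_2)-(tU_0+U_1)(tV_0+V_1)=D_0-tD_1,\tag{A.1}$$
where $D_0=U_0V_2-U_1V_1$ and $D_1=U_1V_0-U_0V_1$.

We have $V_0D_0+V_1D_1=U_0(V_0V_2-V_1^2)>0$. Hence $D$ is either strictly decreasing or positive on $(0,\infty)$. In the first case the maximizer is the projection of $D_0/D_1$ on $\mathcal C$, and in the second it is $\bar c$. Being unique, it is continuous in the five moments. Eventually the same description applies in the sample, and $\Phi_T\to\Phi$ uniformly by Lemma 1.

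Now let the current baseline be $c$. Put $h=c+Y$, $\delta=c_0-c$, and
$$i_k=\mathbb E_k\frac1h,\qquad r_k=\mathbb E_k\frac{h_0}h=1+\delta i_k>0,\qquad e_k=i_k\mathbb E_kh-1,\qquad f_k=i_k\mathbb E_kh^2-\mathbb E_kh.$$
If $\tilde h$ is a conditionally independent copy of $h$, then
$$e_k=\mathbb E_k\frac{(h-\tilde h)^2}{2h\tilde h},\qquad f_k=\mathbb E_k\frac{(h-\tilde h)^2(h+\tilde h)}{2h\tilde h}.\tag{A.2}$$

Step G returns $b_k=n_kr_k$. Write $\pi_k=p_kn_k^2$ and $\langle x_k\rangle=\sum_k\pi_kx_k$. Since $h_0=r_kh+\delta(1-i_kh)$, we have
$$\mathbb E_kh_0=r_k\mathbb E_kh-\delta e_k,\qquad\mathbb E_k[h_0h]=r_k\mathbb E_kh^2-\delta f_k.$$
Substitution in (A.1) gives
$$D(c)=\delta F(c),\qquad F(c)=\langle r_kf_k\rangle\langle r_k^2\mathbb E_kh\rangle-\langle r_ke_k\rangle\langle r_k^2\mathbb E_kh^2\rangle.\tag{A.3}$$

At $c=c_0$ we have $D_1=V_0V_2-V_1^2>0$. Near $c_0$, therefore, $\Phi(c)=c+\delta F(c)/D_1(c)$, and $\Phi_T\to\Phi$ in $C^1$. In particular,
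$$\Phi'(c_0)=1-F(c_0)/D_1(c_0).\tag{A.4}$$

If the scale is fixed at $s=1$, Step H minimizes $\langle\mathbb E_k(h_0-r_k(t+Y))^2\rangle$. The unconstrained solution is $t=c-\delta\langle r_ke_k\rangle/\langle r_k^2\rangle$. Its derivative at $c_0$ is $1+\langle e_k\rangle/\langle1\rangle>1$, as claimed in Section 3.

## A.3 Proof of Theorem 1

The first lemma shows that each iteration moves towards $c_0$. The second limits how far it can overshoot.

Signs are unchanged if $Y$, $c$, $c_0$, $\bar y$ and $t$ are all divided by $c$. In both proofs we may therefore take $c=1$. Then $y_k\le\bar y\le\min\{1,c_0\}$. Jensen's inequality and $v_k>0$ give
$$\frac1{1+y_k}\le i_k<1,\qquad0<e_k<y_k.\tag{A.5}$$

**Lemma 3.** *If $\bar y\le\min\{c,c_0\}$, then $F(c)>0$.*

**Proof.** Let $q_k=\mathbb E_kY^2$ and $\phi_k=f_k-2e_k$. By (A.2), $\phi_k>0$. Direct calculation gives $\phi_k=(q_k-1)i_k+1-y_k$, so $q_k-1\le\phi_k/i_k$. Hence
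$$\begin{aligned}F&=\langle r_k\phi_k\rangle\langle r_k^2(1+y_k)\rangle-\langle r_ke_k\rangle\langle r_k^2(q_k-1)\rangle\\&\ge\sum_{k,l}\pi_k\pi_lr_kr_l\phi_k\left[r_l(1+y_l)-e_lr_k/i_k\right].\end{aligned}$$
Now $r_l(1+y_l)=c_0+y_l+\delta e_l$ and $r_k/i_k=1/i_k+\delta$. The bracket therefore equals $c_0+y_l-e_l/i_k$. By (A.5), this exceeds $c_0-y_ky_l\ge0$. ∎

**Lemma 4.** *If $\bar y\le\min\{c,c_0\}$ and $c\ge c_0/2$, then $\delta D(c_0+\beta\delta)\le0$, where $\beta=\bar y/c$.*

**Proof.** With $c=1$, we have $c_0\le2$ and $y_k\le\beta\le\min\{1,c_0\}$. Let $\sigma_k=m_k^2+v_k$. From (A.1),
$$D(c_0+\tau)=\langle r_km_k\rangle\langle r_k^2(\sigma_k+\tau m_k)\rangle-\langle r_k\sigma_k\rangle\langle r_k^2(m_k+\tau)\rangle.$$
Take $\tau=\beta\delta$, symmetrize the double sum, and use $r_k-r_l=\delta(i_k-i_l)$. This gives
$$D(c_0+\beta\delta)=\frac\delta2\sum_{k,l}\pi_k\pi_lr_kr_lG_{kl},$$
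where $G$ is the symmetric array
$$G_{kl}=v_kH_{kl}+v_lH_{lk}+\Delta Mm_l(i_k-i_l)-\beta r_l\Delta^2,$$
with
$$H_{kl}=m_l(i_k-i_l)-\beta r_l,\qquad\Delta=y_k-y_l,\qquad M=m_k+\beta\delta.$$
Note that $M=c_0+y_k+\beta(c_0-1)\in[0,4]$. We show that $G_{kl}\le0$. By symmetry, assume $\Delta\ge0$.

First, $H_{kl}\le0$ for all pairs. Indeed, $H_{kl}$ is at most the value of $m_l(1-x)-\beta(1+\delta x)$ at $x=i_l\in[1/(1+y_l),1]$. This function is affine in $x$. Its endpoint values are $m_l(y_l-\beta)/(1+y_l)$ and $-\beta c_0$, and neither is positive. It follows that $G_{kl}\le0$ when $i_k\le i_l$.

Suppose that $i_k>i_l$. Dropping $v_lH_{lk}$ gives $G_{kl}\le W(i_l)$, where
$$W(x)=m_l(i_k-x)(v_k+\Delta M)-\beta(1+\delta x)(v_k+\Delta^2).$$
This function is also affine, and $W(i_k)\le0$. It remains to check the endpoint $x=1/(1+y_l)$. There, $W$ has the sign of
$$(e_k-\Delta i_k)(v_k+\Delta M)-\beta(v_k+\Delta^2).\tag{A.6}$$

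By the Cauchy–Schwarz inequality,
$$y_k^2\le\mathbb E_k\frac Y{1+Y}\;\mathbb E_k[Y(1+Y)]=\frac{y_k-e_k}{1+y_k}\,\{v_k+y_k(1+y_k)\}.$$
Equivalently, $e_k\{v_k+y_k(1+y_k)\}\le y_kv_k$. Also, $\Delta(e_k-\Delta i_k)\le e_k^2/(4i_k)$. Using $M\le4$ and (A.5), the first product in (A.6) is at most
$$e_kv_k+e_k^2/i_k\le e_k\{v_k+y_k(1+y_k)\}\le y_kv_k\le\beta v_k.$$
Thus (A.6) is not positive. ∎

**The population iteration.** Under (2), Lemmas 3 and 4 and the description of Step H give
$$\begin{aligned}&\Phi(c)>c&&\text{if }c<c_0,\\&\Phi(c)\le c_0+(\bar y/c)(c_0-c)&&\text{if }c_0/2\le c<c_0,\\&c_0-(\bar y/c)(c-c_0)\le\Phi(c)<c&&\text{if }c>c_0.\end{aligned}\tag{A.7}$$
In the last case, $\Phi(c)\ge\max\{c_0-\bar y,\underline c\}\ge c_0/2$. Hence $\mathcal C\cap[c_0/2,\infty)$ is invariant. Every orbit enters this set, by the first line of (A.7) and continuity.

On this set, $|\Phi(c)-c_0|\le|c-c_0|$. For $c\ne c_0$, equality requires $c=\bar y$ and $\Phi(c)>c_0$, and the next iteration then gives a strict decrease. Thus $\Phi\circ\Phi$ strictly reduces the distance to $c_0$. By continuity and compactness, every orbit converges to $c_0$.

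Lemma 3 and (A.4) give $\Phi'(c_0)<1$. The last line of (A.7) gives $\Phi'(c_0)\ge-\bar y/c_0>-1$.

**The sample iteration.** Choose a small closed interval $J$ centred at $c_0$ on which $|\Phi'|<\rho<1$. Then $\Phi$ maps $J$ into its interior. By compactness, some fixed iterate of $\Phi$ maps all of $\mathcal C$ into the interior of $J$.

Eventually $\Phi_T$ has the same three properties. Hence all its orbits converge geometrically to one fixed point $\hat c_T\in J$, and
$$|\hat c_T-c_0|\le(1-\rho)^{-1}|\Phi_T(c_0)-c_0|\to0.$$

If $dN$ is replaced by $\lambda_0dt$, then Step G at $c_0$ returns $b_0$ and Step H returns $c_0$. This replacement changes finitely many sample averages, each by a martingale average of variance $O(1/T)$. Hence $\Phi_T(c_0)-c_0=O_P(T^{-1/2})$. The claims about $b$ follow because (3) is eventually Lipschitz in $c$, with a constant free of $T$. ∎

## A.4 Proof of Theorem 2

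Let $z=n/(1-n)$, so that $z>\underline\theta$. Set $(n_1,n_2,n_3)=(\epsilon/2,\epsilon,n)$. The chain switches between states 1 and 2 at rate one, and between either of them and state 3 at rate $\omega$. Thus $p_k=1/3$.

We choose $\epsilon$ small, then $c_0$ large, and then $\omega$ small. We divide $Y$ and all baselines by $c_0$, writing $Z=Y/c_0$ and $\theta=c/c_0$. The true value is $\theta=1$.

**The limiting model.** Take $\omega=0$ and let $c_0\to\infty$. By Point 2 of Lemma 1, $Z$ converges in $L_2$ to its conditional mean $\zeta$ given the path of $S$. This is the bounded solution of
$$\zeta'=n_{S(t)}(1+\zeta)-\zeta.$$
In state 3, $\zeta=z$. In states 1 and 2, $0\le\zeta\le\epsilon/(1-\epsilon)$.

In each of states 1 and 2, $\zeta$ is nondegenerate. Indeed, the chain may have spent an arbitrarily long period in either of them until just before time zero. The conditional support therefore contains both $n_1/(1-n_1)$ and $n_2/(1-n_2)$.

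We evaluate the quantities of Section A.2 with $Z=\zeta$. All limits as $\epsilon\to0$ are uniform in $\theta\in[\underline\theta,\bar\theta]$.

We have $e_3=f_3=0$, while $0<\langle r_ke_k\rangle=O(\epsilon^4)$. By (A.2), $\langle r_kf_k\rangle/\langle r_ke_k\rangle\to2\theta$. Since $\pi_1,\pi_2\to0$, we also have $\langle r_k^2\mathbb E_kh^2\rangle/\langle r_k^2\mathbb E_kh\rangle\to\theta+z$. Therefore
$$F(\theta)=\langle r_ke_k\rangle\langle r_k^2\mathbb E_kh\rangle\{\theta-z+o(1)\}=O(\epsilon^4).\tag{A.8}$$

Next,
$$D_1=\sum_{k,l}\pi_k\pi_lr_kr_l^2\{v_k+m_k(y_k-y_l)\}.$$
The term $k=l=3$ vanishes, and the terms with $k,l\le2$ are $O(\epsilon^4)$. We have $r_3=(1+z)/(\theta+z)$ and $r_1,r_2\to1/\theta$. Hence
$$D_1(\theta)=\pi_3(\pi_1+\pi_2)\left\{\frac{r_3z(1+z)}\theta\left(\frac1\theta-\frac1{\theta+z}\right)+o(1)\right\}.$$
This is positive and of exact order $\epsilon^2$. So $\Phi(\theta)$ is the projection of $\theta+u(\theta)$ on $[\underline\theta,\bar\theta]$, where
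$$u(\theta)=(1-\theta)F(\theta)/D_1(\theta)=O(\epsilon^2).$$

For the standard start, take $g=1$. Then $V_0=1$, while $U_0,V_1\to z/3$ and $U_1,V_2\to z^2/3$. Hence $D(\underline\theta)\to-2\underline\theta z^2/9$.

**Choice of parameters.** Fix $\gamma>0$ with $\underline\theta<z-\gamma$. In the case of Point 2, require also $1<z-2\gamma$ and $z+2\gamma<\bar\theta$. For small $\epsilon$, the limiting model has the following properties on $[\underline\theta,\bar\theta]$.

- (a) $D_1>0$ and $|u|<\gamma$.
- (b) $F(\theta)<0$ for $\theta\le z-\gamma$, and $F(\theta)>0$ for $\theta\ge z+\gamma$.
- (c) $D(\underline\theta)<0$ when $g=1$.
- (d) $|nr_3(\theta)-z/(\theta+z)|<\gamma$, and $\sum_kn_kr_k(\underline\theta)<1$.

The last inequality holds because the sum tends to $z/(\underline\theta+z)$.

These are strict inequalities on compact sets, and they are preserved under $L_2$ convergence of $Z$. They therefore hold in the frozen model for large $c_0$. By Lemma 2, they then hold for small $\omega>0$. Fix such a model. Its sample displacement $u_T$ converges to $u$ in $C^1$, by Lemma 1.

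**Proof of Point 1.** By (c), eventually $c^{(1)}=\underline c$. By (a) and (b), eventually $u_T(\underline\theta)<0$, so $\Phi_T(\underline c)=\underline c$. All iterates thus coincide. Their error converges to $\sum_kp_k\mathbb E_k\{b_k(\underline c+Y)-n_k(c_0+Y)\}^2$ for some constants $b_k$. This is positive, because $v_k>0$ and $\underline c\ne c_0$.

**Proof of Point 2.** Here $F(1)<0$, so $u'(1)>0$ and $\Phi'(c_0)>1$. Eventually, $u_T$ has exactly one zero $\tilde\theta_T$ in $[\underline\theta,z-\gamma]$, and $\tilde\theta_T\to1$. Moreover, $u_T$ is negative on $[\underline\theta,\tilde\theta_T)$, positive on $(\tilde\theta_T,z-\gamma]$ and negative on $[z+\gamma,\bar\theta]$, with $|u_T|<\gamma$ throughout.

An orbit starting below $\tilde\theta_T$ therefore reaches $\underline\theta$ in finitely many steps. An orbit starting above it enters $[z-2\gamma,z+2\gamma]$ and stays there. By (d), the fitted branching ratio in state 3 is then $1/2+O(\gamma)$. It suffices to take $\gamma$ small relative to $\eta$.

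**Proof of Point 3.** The coefficients (3) decrease in $c$, and $r_k(\underline\theta)>1$. By (d), any $B$ strictly between $\sum_kn_kr_k(\underline\theta)$ and one has the required properties. ∎

## A.5 Proof of Theorem 3

Take $p=(9/10,1/10)$, and let the chain enter state $k$ at rate $\omega p_k$. Define $n_k$ through $z_k:=n_k/(1-n_k)$, with $z_1=\epsilon$ and $z_2=10\epsilon$. We choose $\epsilon$, $\underline\theta$, $c_0$ and $\omega$ in this order. The constants in $O(\epsilon)$ terms depend only on $\underline a$.

**Normalization.** For $h\in\mathcal H$, the mass $w=\sum_ld_l/a_l$ ranges over an interval $[\underline w,\bar w]\subset(0,\infty)$. Let $\varphi(t)=w^{-1}\sum_ld_le^{-a_lt}$. Write
$$h=c_0w(\vartheta+Z_\varphi),\qquad\vartheta=\frac c{c_0w},\qquad Z_\varphi=\frac1{c_0}\int_{(-\infty,0)}\varphi(-s)dN(s).$$
The kernel $\varphi$ is a mixture of exponential densities. Two such densities have inner product $aa'/(a+a')$, so $\|\varphi\|_2^2\in[\underline a/2,\bar a/2]$.

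We require $\epsilon^2\bar w<1$ and $\underline\theta<\epsilon^2\underline w$. Then $\vartheta=\epsilon^2$ is in the interior of its allowed range for every kernel. The smallest allowed value is $\vartheta_{\min}=\underline\theta/\bar w>0$.

Put $\lambda=\lambda_0/c_0$. Step H depends on $g$ only through $x=b_1/b_2$. In the population, it minimizes
$$\sum_kp_k\mathbb E_k\{\lambda-\nu_k(\vartheta+Z_\varphi)\}^2\quad\text{subject to}\quad\nu_1=x\nu_2>0.\tag{A.9}$$
Step G then returns the fitted branching ratios $\nu_k^+=\mathbb E_k[\lambda/(\vartheta+Z_\varphi)]$, and the next ratio is $x^+=\nu_1^+/\nu_2^+$. The standard start is $x=1$.

In the frozen model, each state is an ordinary Hawkes process with mean rate $c_0z_k$. Its spectral density is $(c_0z_k/2\pi)(1+\xi^2)/\{(1-n_k)^2+\xi^2\}$ (Hawkes, 1971). Hence
$$\mathbb E_k\lambda=\mathbb E_kZ_\varphi=z_k,\qquad1\le\frac{c_0\mathrm{Var}_kZ_\varphi}{z_k\|\varphi\|_2^2}\le\frac1{(1-n_k)^2}.\tag{A.10}$$

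Define
$$\chi(\vartheta)=\frac{z_1(\vartheta+z_2)}{z_2(\vartheta+z_1)},\qquad x_*=\chi(\epsilon^2).$$
The function $\chi$ is strictly decreasing and $\chi(0)=1$.

**Lemma 5.** *In the frozen model, for small $\epsilon$ and then large $c_0$, every minimizer of (A.9) with $x\in[x_*,2]$ satisfies*
$$x_*<x^+<2,\qquad|\nu_k^+-1|<2\epsilon\quad(k=1,2).$$

**Proof.** Take any sequence $c_0\to\infty$, with $x\to x_\infty\in[x_*,2]$ and corresponding minimizers. It suffices to prove the conclusion along a subsequence.

By (A.10), the objective converges, uniformly on bounded sets, to $\sum_kp_k\{z_k-\nu_k(\vartheta+z_k)\}^2$. The optimal scale is bounded. The limiting problem projects $(z_1,z_2)$ on a ray whose coordinate ratio is $x_\infty(\vartheta+z_1)/(\vartheta+z_2)$. This ratio increases in $\vartheta$, and equals $z_1/z_2$ when $\chi(\vartheta)=x_\infty$.

The unique optimal value $\vartheta_\infty$ therefore solves $\chi(\vartheta_\infty)=\min\{x_\infty,\chi(\vartheta_{\min})\}$. In particular, $\vartheta_\infty\le\epsilon^2$, with equality only if $x_\infty=x_*$. It follows that
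$$\nu_k^+\to\frac{z_k}{\vartheta_\infty+z_k}\in\left[\frac1{1+\epsilon},1\right),\qquad x^+\to\chi(\vartheta_\infty)\in[x_*,1).$$
This proves everything except $x^+>x_*$ in the case $x_\infty=x_*$.

In that case $\vartheta\to\epsilon^2$, which is interior, and $\nu_k\to z_k/(\epsilon^2+z_k)$. In state $k$, put
$$R=\lambda-\nu_k(\vartheta+Z_\varphi),\qquad\mu_k=\mathbb E_kR,\qquad C_k=-\mathrm{Cov}_k(R,Z_\varphi).$$
The first order conditions in $\vartheta$ and in the scale are
$$\sum_kp_k\nu_k\mu_k=0,\qquad\sum_kp_k\nu_k\{(\vartheta+z_k)\mu_k-C_k\}=0.$$
Hence
$$p_2\nu_2\mu_2=-p_1\nu_1\mu_1=\frac{p_1\nu_1C_1+p_2\nu_2C_2}{z_2-z_1}.\tag{A.11}$$

Let $A=\|\varphi\|_2^2/c_0$. We have $C_k=\nu_k\mathrm{Var}_kZ_\varphi-n_k\mathrm{Cov}_k(Y/c_0,Z_\varphi)$. By (A.10) and the Cauchy–Schwarz inequality, $C_k=Az_k\{1+O(\epsilon)\}$. Then (A.11) gives
$$\mu_1=A\{-19/81+O(\epsilon)\},\qquad\mu_2=A\{19/9+O(\epsilon)\}.$$

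Expanding the reciprocal around $\vartheta+z_k$,
$$\nu_k^+-\nu_k=\mathbb E_k\frac R{\vartheta+Z_\varphi}=\frac{\mu_k}{\vartheta+z_k}+\frac{C_k}{(\vartheta+z_k)^2}+\mathbb E_k\frac{R(Z_\varphi-z_k)^2}{(\vartheta+z_k)^2(\vartheta+Z_\varphi)}.$$
Here $\mathbb E_kR^2=O(c_0^{-1})$, and $\mathbb E_k(Z_\varphi-z_k)^4=O(c_0^{-2})$ by Lemma 1. The last term is thus $O(c_0^{-3/2})=o(A)$. Consequently,
$$\frac{\nu_1^+}{\nu_1}-1=\frac A\epsilon\left\{\frac{62}{81}+O(\epsilon)+o(1)\right\},\qquad\frac{\nu_2^+}{\nu_2}-1=\frac A\epsilon\left\{\frac{14}{45}+O(\epsilon)+o(1)\right\}.$$
Since $62/81>14/45$, for small $\epsilon$ we obtain $x^+>x\ge x_*$. ∎

**The error.** By (A.10), in state $k$ the standard deviation of $\lambda$ is at most $z_k(z_k/2c_0)^{1/2}$. That of the fitted value $\nu_k^+(\vartheta+Z_\varphi)$ is at least $\nu_k^+(z_k\underline a/2c_0)^{1/2}$. For small $\epsilon$, the ratio of the second to the first is at least $\sqrt{\underline a}/(20\epsilon)$.

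By the triangle inequality, the population error of the fitted intensity is at least
$$\left(\frac{\sqrt{\underline a}}{20\epsilon}-1\right)^2\sum_kp_k\mathrm{Var}_k\lambda_0.$$
The sum is the population error of $\lambda^E$. Take $\epsilon<\eta/10$ so small that the factor in front exceeds $1/\eta$.

**Passage to the sample.** Fix $c_0$ as in Lemma 5. Consider the objective minimized over the scale, the output of Step G, and the two errors. These are continuous functions on the compact set $[x_*,2]\times\mathcal H$.

We have shown that all minimizers satisfy finitely many strict inequalities. This remains true under sufficiently small uniform perturbations of those functions. Otherwise, a convergent subsequence of perturbed minimizers would give an unperturbed minimizer that violates one of the inequalities.

Apply this first with Lemma 2, to fix some $\omega>0$. Apply it again with Lemma 1, to pass to all large $T$. Since the start $x=1$ lies in $[x_*,2]$, induction on $j$ completes the proof. ∎

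## A.6 Proof of Theorem 4

Let the chain enter state $k$ at rate $\omega p_k$, and begin with the frozen model. Let $n_2\uparrow1$, so that $y_2=c_0n_2/(1-n_2)\to\infty$, and set $p_2=y_2^{-3/2}$. The mean event rate in state $k$ is $y_k$. Since $p_2y_2\to0$, the shares of time and of events in state 2 both vanish. On the other hand, $A:=\pi_2\mathbb E_2Y^2\to\infty$.

In state 2, $Y$ is a stationary Markov process with generator
$$f\mapsto-yf'(y)+n_2(c_0+y)\{f(y+1)-f(y)\}.$$
Applying it to $f(y)=e^{-sy}$ gives a differential equation for the Laplace transform. Its solution satisfies
$$-\ln\mathbb E_2e^{-Y}=\int_0^1\frac{n_2c_0(1-e^{-s})}{s-n_2(1-e^{-s})}ds.$$
This diverges as $n_2\uparrow1$. Thus $Y\to\infty$ in probability in state 2, so $i_2\to0$ and $r_2\to1$ for each $c\in\mathcal C$.

Since $f_2\le i_2\mathbb E_2h^2$, we have $\langle r_kf_k\rangle=o(A)$. Since $e_2\le y_2/c$, we have $\langle r_ke_k\rangle\to n_1^2r_1e_1$. Also, $\langle r_k^2\mathbb E_kh\rangle$ is bounded and $\langle r_k^2\mathbb E_kh^2\rangle/A\to1$. From (A.1) and (A.3),
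$$F(c)/A\to-n_1^2r_1e_1<0,\qquad D_1(c)/A\to n_1^2r_1^2>0.$$
For $n_2$ close to one, it follows that $F(\underline c)<0$ and, by (A.4), that $\Phi'(c_0)>1$.

For the standard start $g=1$, we have $V_0=1$, while $U_0=V_1$ is bounded, $V_2\to\infty$ and $U_1/V_2\to1$. Hence $D(\underline c)/V_2\to-\underline c<0$.

Fix $n_2$ so that all these strict inequalities hold. By Lemma 2, they persist for small $\omega>0$. By Lemma 1, eventually $c^{(1)}=\underline c$ and $\Phi_T(\underline c)=\underline c$. ∎

## A.7 Proof of Theorem 5

Let $g_c$ be the output of Step G at baseline $c$, and put $P_T(c)=I_T(c+Y,g_c)$. By Lemma 1, $P_T$ converges in $C^1(\mathcal C)$ to
$$P(c)=1+\sum_kp_k\{\ln(n_kr_k)+\mathbb E_k\ln h\}.$$
Since $\partial r_k/\partial c=-i_k-\delta\,\mathbb E_kh^{-2}$, we obtain
$$P'(c)=(c-c_0)\sum_kp_k\frac{\mathrm{Var}_k(1/h)}{r_k}.$$
The sum is bounded below on $\mathcal C$ by some $\kappa>0$.

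Both steps now minimize $I_T$, so
$$P_T(c^{(j+1)})\le\min_{t\in\mathcal C}I_T(t+Y,g_{c^{(j)}})\le P_T(c^{(j)}).$$
The two outer terms have the same limit. Hence any limit point $c_*$ of the iterates minimizes $t\mapsto I_T(t+Y,g_{c_*})$ over $\mathcal C$.

By the first order condition for Step G, the derivative of this function at $c_*$ is $P_T'(c_*)$. Thus $P_T'(c_*)(c_*-c_0)\le0$, which gives
$$\kappa|c_*-c_0|\le\sup_{\mathcal C}|P_T'-P'|\to0.$$
This bound does not depend on the start. The claim for $b$ follows from (3) and Lemma 1. ∎
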